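# The Exact Value of Theory Proxies: Minimax Forecasting in Gaussian Panels with Many Irrelevant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The three-pass regression filter (3PRF) of Kelly and Pruitt uses proxies to separate relevant factors from irrelevant ones. We find the smallest limiting mean squared error that any forecast can guarantee from the same information. Observations are independent and Gaussian. The target and proxies load on a fixed number of population principal components with unknown directions. The number of other components of non-negligible variance is proportional to the sample size, and their limiting spectrum is any distribution with compact support in $(0,\infty)$. The minimax error is given by an explicit matrix harmonic mean. A leave-one-out modification of the 3PRF comes arbitrarily close to it without knowing the number of factors or which proxies are valid. When these components outnumber the observations, no proxy confined to the estimation sample can push the error below a floor set by the free Fisher information of the panel's spectrum.

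JEL codes: C13, C38, C53
Key words: forecast, factor model, proxies, minimax lower bound, random matrices

## 1 Introduction

A forecaster with a large panel often has auxiliary series that theory links to the factors behind the target. Kelly and Pruitt (2015) call these series theory proxies, and the option to use them is the main difference between their 3PRF and partial least squares. They argue that a precise proxy improves forecasts in finite samples. Their limit theory cannot measure the gain, because with finitely many pervasive factors every valid set of proxies leads to the infeasible best forecast.

How much is a proxy worth, and how much of that does the 3PRF collect? We answer both questions in a limit where irrelevant factors remain costly because their number grows in proportion to the sample size. The data are independent and Gaussian, and the target and proxies depend on the panel through finitely many population principal components.

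This paper makes three contributions. The first is a lower bound, with the exact constant, for every forecast. It covers nonlinear procedures and any number of automatic proxies. It holds even if the forecaster knows every parameter except the eigenvectors of the predictor covariance matrix.

The second is a feasible filter that approaches the bound. It retains a final forecasting regression, but leaves each date out of its own factor estimate and reweights the spectrum of the panel. Proxies may be weak, correlated with the forecast error, or contaminated by finitely many irrelevant factors.

The third is an exact account of what proxies buy. Consider one relevant component with eigenvalue $\lambda$, and suppose the irrelevant components outnumber the observations. As a proxy observed in the estimation sample becomes perfect, the best attainable share of predictable variance tends to $\lambda^2\mathcal I/(1+\lambda^2\mathcal I)$, where $\mathcal I$ is the free Fisher information of the limiting spectrum. The one-proxy 3PRF is bounded by the same expression with $\mathcal I$ replaced by the reciprocal of the spectrum's variance, which is strictly smaller. In one example the two shares are above 95% and below 2%.

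Earlier work on supervised factor forecasts concerns particular estimators. Padha and Lee (2025) give rates for the 3PRF with weak factors, and Giglio, Xiu and Zhang (2023) study supervised principal components. Cook, Helland and Su (2013) treat likelihood estimation under the same eigenvector restriction in fixed dimension. In proportional limits, exact risks are known for ridge regression (Dobriban and Wager (2018)) and principal component regression (Green and Romanov (2024)). Lu, Goodhill and Hu (2026) optimize over a class of spectral filters. Exact bounds against all estimators are known for isotropic designs (Dicker (2016)) and for low-rank signals in white noise (Miolane (2017)).

The closest work concerns a rank-one signal in rotationally invariant noise. Barbier, Camilli, Mondelli and Sáenz (2023) and Barbier, Camilli, Xu and Mondelli (2025) predict the Bayes risk by the replica method. Dudeja, Liu and Ma (2024) prove optimality within a class of iterative algorithms. Our function $D_k$, and our risk formula in the one-factor case, correspond to their expressions for a Gaussian signal. To our knowledge, the matching bound against all forecasts, for a general spectrum of irrelevant factors, is new.

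Section 2 presents the filter and the main theorems. Section 3 compares them with the 3PRF, and Section 4 concludes. The appendix contains all proofs.

## 2 The Minimax Forecast

### 2.1 The Estimator

Let $x_t\in\mathbb R^N$ be the predictors, $y_{t+1}$ the target and $z_t\in\mathbb R^L$ the theory proxies, with $L\ge0$. Write $w_t=(y_{t+1},z_t')'$. The forecaster observes $(x_t,w_t)$ for $t\le T$ and forecasts $y_{n+1}$ at the origin $n=T+1$.

At the origin the forecaster sees $x_n$ and possibly some of the proxies. Let $\mathcal U$ index the coordinates of $w_n$ that are not seen, so that $1\in\mathcal U$. Let $w_t^o$ collect the other coordinates. A forecast is any measurable function of the observed data.

Let $X$ be the $n\times N$ matrix with rows $x_t'$, and put $G=XX'/n$. Without regression constants, the date-$t$ factor estimate of the 3PRF is a linear transformation of $\sum_{r\le T}G_{tr}z_r$. Table 1 removes the term $r=t$ and replaces $G$ by several functions of $G$.

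**Table 1: The Leave-One-Out Filter of Order $q$**

| Pass | Description |
|---|---|
| 1. | Compute $(I+G)^{-j}$ for $j=1,\dots,q$. |
| 2. | For $t\le n$ set $a_{jt}=\sum_{r\le T,\ r\ne t}[(I+G)^{-j}]_{tr}\,w_r$. Stack $w_t^o,a_{1t},\dots,a_{qt}$ into $a_t$. |
| 3. | Let $\hat\theta$ minimize $T^{-1}\sum_{t\le T}(y_{t+1}-\theta'a_t)^2+\theta'\theta/q$. Forecast by $\hat\theta'a_n$. |

### 2.2 Assumptions

**Assumption 1 (Factor Structure).** *For $t=1,\dots,n$,*
$$x_t=U\,\mathrm{diag}(\lambda_1,\dots,\lambda_K,d_1,\dots,d_{N-K})^{1/2}\binom{f_t}{g_t},\qquad w_t=Bf_t+e_t ,$$
*where $U$ is an unknown orthogonal matrix. The vectors $f_t\sim\mathcal N(0,I_K)$, $g_t\sim\mathcal N(0,I_{N-K})$ and $e_t\sim\mathcal N(0,\Omega)$ are mutually and serially independent.*

Here $f_t$ contains every component on which the target or a proxy loads. The matrix $B$ is unrestricted. A proxy may therefore load on a component that is irrelevant to the target, which Kelly and Pruitt's Assumption 6 excludes.

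Their model takes this form when the data are independent centered Gaussian draws, the loading columns are orthogonal, the factors are uncorrelated, the idiosyncratic errors are spherical, and the target and proxy noise is independent of the panel. Each loading column is then an eigenvector. Each latent factor is a multiple of its principal component plus a residual independent of $x_t$, and that residual joins $e_t$.

**Assumption 2 (Limits).** *As $T\to\infty$, with $K$, $L$ and $\mathcal U$ fixed:*

1. *$B$, $\Omega$ and each $\lambda_k$ converge. The limits, denoted by the same letters, satisfy $\Omega\succ0$ and $\lambda_k\in(0,\infty]$.*
2. *The eigenvalues $d_1,\dots,d_p$ lie in a fixed interval $[1/M,M]$, their empirical distribution converges to $H$, and $p/T\to\gamma\in(0,\infty)$.*
3. *The remaining eigenvalues satisfy $T^{-1}\sum_{j>p}\min(d_j,1)^2\to0$ and $T^{-1}\sum_{j>p}\min(d_j,1)\to\kappa<\infty$.*

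Two regimes are included. In one, $N/T\to\gamma$ and factors are weak, apart from $o(T)$ factors of arbitrary strength. In the other, about $\gamma T$ irrelevant factors are pervasive and $N$ may grow arbitrarily fast. Dividing the panel by $\sqrt N$ then places the idiosyncratic eigenvalues under part 3.

### 2.3 The Exact Risk

Let $\mu$ be the Marchenko–Pastur law associated with $(\gamma,H)$. Its transform $m(\zeta)=\int(\zeta-s)^{-1}d\mu(s)$ solves
$$\zeta=\frac1{m}+\gamma\int\frac{t}{1-tm}\,dH(t).\tag{1}$$
The law has mass $(1-\gamma)_+$ at zero and a continuous density $\rho$ on $(0,\infty)$. Let $\mathcal O=\{s>0:\rho(s)>0\}$, and let $m(s)$ be the boundary value from the upper half-plane. For $s\in\mathcal O$ define
$$D_k(s)=|1-\lambda_km(s)|^2,\qquad \Psi(s)=\Omega+\sum_{k=1}^K\frac{B_kB_k'}{D_k(s)},$$
where $B_k$ is column $k$ of $B$. Terms with $\lambda_k=\infty$ are omitted. Set $\Psi(0)=\Omega$, and define
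$$J=\int\Psi(s)^{-1}d\mu(s),\qquad \mathcal R^*=\big[(J_{\mathcal U\mathcal U})^{-1}\big]_{11}.\tag{2}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then*
$$\liminf_{T\to\infty}\ \inf_{\hat y}\ \sup_U\ \mathbb E(y_{n+1}-\hat y)^2\ \ge\ \mathcal R^* .$$
*The infimum is over all forecasts, which may depend on every parameter except $U$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold. The mean squared error of the filter of order $q$ does not depend on $U$ and has a limit $\mathcal R_q$ as $T\to\infty$. Moreover $\mathcal R_q\to\mathcal R^*$ as $q\to\infty$. Hence the minimax mean squared error converges to $\mathcal R^*$.*

The matrix $\Psi(s)$ is the covariance of the coordinates of the target and proxies along sample principal components at spectral position $s$. Thus (2) has the form of Kolmogorov's (1941) error formula for one missing value of a stationary series, with principal components in place of frequencies.

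The formula also prices invalid proxies. Contamination by component $k$ acts like extra noise with variance proportional to $1/D_k(s)$. It costs nothing when $\lambda_k=\infty$.

### 2.4 The Value of Proxies

Suppose that no proxy is seen at the origin, so that proxies serve only to train the forecast. Delete the columns of $B$ with $\lambda_k=\infty$ and suppose at least one column remains. Let $b'$ be the first row of $B$ and $D=\mathrm{diag}(D_k)$. Define
$$S=B'\Omega^{-1}B,\qquad A=\int_{\mathcal O}(D+S)^{-1}d\mu,\qquad \mathcal I=\frac{4\pi^2}{3}\int\rho(s)^3ds .$$
For $\gamma>1$, $\mathcal I$ is finite and is the free Fisher information of $\mu$ (Voiculescu (1993)).

**Theorem 3.** *Let Assumptions 1 and 2 hold, with no proxy seen at the origin.*

*(i) The matrix $V(S)=(A^{-1}-S)^{-1}$ is positive definite and nonincreasing in $S$, and*
$$\mathcal R^*=\Omega_{11}+b'V(S)\,b .$$

*(ii) If $\gamma>1$, then for every set of proxies*
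$$\mathcal R^*-\Omega_{11}\ \ge\ \sum_k\frac{b_k^2}{1+\lambda_k^2\,\mathcal I},$$
*and $b'V(S)b$ tends to the right side as the smallest eigenvalue of $S$ tends to infinity.*

*(iii) If $\gamma<1$ and $S\succ0$, then $V(S)\preceq\frac{\gamma}{1-\gamma}S^{-1}$.*

Proxies matter only through $S$. With one factor and one proxy of loading $\ell$,
$$S=\frac{b^2}{\Omega_{11}}+\frac{(\ell-b\,\Omega_{12}/\Omega_{11})^2}{\Omega_{22}-\Omega_{12}^2/\Omega_{11}} .$$
The first term comes from the target and the second from the proxy, so the two should be combined. Even a proxy with $\ell=0$ raises $S$ if $b\neq0$ and its noise is correlated with the forecast error. Parts (ii) and (iii) show that sufficiently good proxies remove the cost of irrelevant components when $\gamma<1$, and cannot do so when $\gamma>1$.

## 3 Related Procedures

### 3.1 The Three-Pass Regression Filter

Let $K=1$, $\lambda=\lambda_1<\infty$ and $b\ne0$, with no proxy seen at the origin. Define the *share* captured by a forecast as $[\mathrm{Var}(y_{n+1})-\mathbb E(y_{n+1}-\hat y)^2]/b^2$. By Theorem 3, the best limiting share that can be guaranteed is $1-V(S)$.

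Consider the 3PRF with one proxy $z$, which may be the target or any fixed nonzero linear combination of $w_t$. Run it without constants or rescaling of individual predictors. Its forecast is a scalar multiple of $x_n'\sum_{t\le T}x_tz_t$. Let $c$ be the limiting correlation between $z_t$ and $f_t$, and let $v=\gamma\int t^2dH$, which is the variance of $\mu$.

**Theorem 4.** *In this setting, let Assumptions 1 and 2 hold. However the scalar multiple is chosen from the estimation sample and the parameters, the upper limit of the share is at most*
$$\frac{c^2\lambda^2/v}{1+c^2\lambda^2/v}.$$
*The best multiple attains this value if $p=N-1$. If $\gamma>1$, then $1/v<\mathcal I$.*

With a nearly perfect proxy, the 3PRF thus stands to the minimax forecast as the sample mean stands to an efficient location estimator. The first is governed by a variance and the second by a Fisher information.

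### 3.2 Two Examples

*A flat spectrum.* Let all $N-1$ irrelevant eigenvalues equal one, with $\gamma>1$. Identity (A1) below gives $|m(s)|^2=1/s$ on $\mathcal O$, so (A6) gives $\mathcal I=\int s^{-1}d\mu=1/(\gamma-1)$. No proxy and no method can guarantee a limiting share above $\lambda^2/(\gamma-1+\lambda^2)$. An optimally scaled 3PRF with a nearly perfect proxy approaches $\lambda^2/(\gamma+\lambda^2)$. For large $\gamma$ little improvement is possible.

*Dominant irrelevant factors.* Take $2T$ irrelevant eigenvalues equal to $1$, another $\lfloor T/2\rfloor$ equal to $200$, and $\lambda=20$. Then $v=20002$, so the limiting share of the one-proxy 3PRF is below $0.02$ for every proxy.

The unit eigenvalues alone give a limiting spectrum on an interval of length $4\sqrt2$. By interlacing, $\mu$ keeps at least half of its mass there. Hölder's inequality gives $\int\rho^3\ge1/256$, and hence $\mathcal I\ge\pi^2/192$. With a sufficiently precise proxy and large $q$, the filter of Table 1 has a limiting share above $0.95$.

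## 4 Conclusion

For Gaussian panels with proportionally many irrelevant components, we have found the exact minimax forecast error and its dependence on theory proxies. The one-proxy 3PRF can be close to this limit when the irrelevant spectrum is flat and far from it when the spectrum is dispersed.

The proofs use serial independence, Gaussianity, and the restriction that the loaded directions are eigenvectors. The lower bound carries over to any larger model containing this one. We do not prove attainability in such models, and we give no rate at which $q$ should grow.

## A Appendix

### A.1 Overview

Lemma 1 is a standard finite-rank perturbation calculation; compare Ledoit and Péché (2011) and Dudeja, Liu and Ma (2024). Lemmas 2–4 form the converse. Averaging over the orthogonal group and integrating by parts follows the approach of Wahl (2021). The exact constant comes from conditioning the score on the irrelevant Gram matrix and showing that the result is close to a polynomial in that matrix. That step uses the classical ordering property of gradients of convex spectral functions. Deleting own-observation terms is borrowed from jackknife instrumental variables (Angrist, Imbens and Krueger (1999)). The identities (A6) and the inequality $v\mathcal I\ge1$ are known in free probability, and we include their short proofs.

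Let $F$, $Y$ and $E$ have rows $f_t'$, $w_t'$ and $e_t'$ for $t\le n$, so $Y=FB'+E$. Write $F_k$ for column $k$ of $F$. Then
$$G=W+n^{-1}\sum_k\lambda_kF_kF_k',$$
where $W$ is built from the $g_t$, and $W$, $F$, $E$ are independent. Let $\Delta=\mathrm{diag}(d_1,\dots,d_p)$, and let $\Gamma$ be the $n\times p$ matrix with entries $\sqrt{d_j}\,g_{jt}$. Exact identities use the finite-sample parameters, and limits use their limits. The Frobenius norm is $\|\cdot\|_2$ and the operator norm is $\|\cdot\|$.

We use the following published facts.

- The spectral distribution of $\Gamma\Gamma'/n$ converges in probability to the compactly supported law $\mu$ in (1) (Silverstein and Bai (1995)).
- The transform $m$ extends continuously from the upper half-plane to $\mathbb R\setminus\{0\}$, where $\mu$ has density $\rho=-\mathrm{Im}\,m/\pi$. Also $\mu(\{0\})=(1-\gamma)_+$ (Silverstein and Choi (1995)).
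- The singular values of an $n\times p$ standard Gaussian matrix lie between $|\sqrt p-\sqrt n|-u$ and $\sqrt p+\sqrt n+u$ with probability at least $1-2e^{-u^2/2}$. In particular, $\mu$ is supported away from zero if $\gamma>1$.

### A.2 Auxiliary Lemmas

**Lemma 1.** *Under Assumptions 1 and 2 there are probability measures $\nu_k$ on $[0,\infty]$ such that, for every continuous $\varphi$ on $[0,\infty]$, in probability,*
$$\tfrac1n\mathrm{tr}\,\varphi(G)\to\int\varphi(s+\kappa)\,d\mu,\qquad \tfrac1nF_k'\varphi(G)F_l\to\delta_{kl}\int\varphi(s+\kappa)\,d\nu_k,$$
$$\tfrac1nY'\varphi(G)Y\to\int\varphi(s+\kappa)\,d\mathcal M,\qquad \mathcal M=\Omega\,\mu+\sum_kB_kB_k'\,\nu_k .$$
*If $\lambda_k=\infty$, then $\nu_k$ is the point mass at infinity. Otherwise $d\nu_k=d\mu/D_k$ on $\mathcal O$, and $sD_k(s)$ is bounded on $\mathcal O$. If $\mu(\{0\})>0$, then $\nu_k(\{0\})=0$.*

*Proof.* The components with $j>p$ and $d_j>1$ contribute a matrix of rank $o(n)$ to $W$. Those with $j>p$ and $d_j\le1$ contribute a matrix with mean $(\kappa+o(1))I$. Its expected squared Frobenius distance from that mean is $(1+1/n)\sum d_j^2=o(n)$. So the spectral distributions of $W$ and $G$ converge to $\mu$ translated by $\kappa$.

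For nonreal $\zeta$, independence gives $M_n:=F'(\zeta+\kappa-W)^{-1}F/n\to m(\zeta)I$. By the Woodbury identity,
$$\tfrac1nF'(\zeta+\kappa-G)^{-1}F=\big(M_n^{-1}-\mathrm{diag}(\lambda_k)\big)^{-1}\to\mathrm{diag}(m_k),\qquad m_k=\frac{m}{1-\lambda_km},$$
with $m_k=0$ if $\lambda_k=\infty$. Also $F'F/n\to I$. Constants and resolvents span a dense subspace of $C[0,\infty]$, so the second limit holds with $\nu_k$ the measure whose transform is $m_k$. The third follows by conditioning on $(F,G)$, of which $E$ is independent.

Let $\lambda_k<\infty$. On $\mathcal O$ the value $m$ is nonreal, so $m_k$ extends continuously with $\mathrm{Im}\,m_k=\mathrm{Im}\,m/D_k$. Stieltjes inversion gives the density. If $\mu$ has an atom at zero, then $m_k(i\epsilon)\to-1/\lambda_k$ as $\epsilon\downarrow0$, so $\nu_k$ has none.

For $s\in\mathcal O$, the imaginary part of (1) gives the first identity below. Substituting it back into (1) gives the second:
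$$\frac1{|m|^2}=\gamma\int\frac{t^2\,dH}{|1-tm|^2},\qquad s=\gamma\int\frac{t\,dH}{|1-tm|^2}.\tag{A1}$$
Hence $s|m|^2\le M$, and $sD_k\le2s+2\lambda_k^2M$. ∎

Lemmas 2–4 concern the *reduced model*, in which every $\lambda_k$ has a finite limit and $W=\Gamma\Gamma'/n$. There $\|G\|$ and $\|W\|$ have bounded moments of every order, and they are below a constant $C_0$ with probability tending to one. Lemma 1 therefore holds for polynomials $\varphi$, with $\kappa=0$ and with convergence of all moments.

Let $\eta_k$ be column $k$ of $E\Omega^{-1}B$. The rows of that matrix are independent $\mathcal N(0,S)$ vectors. Define
$$Q=\mathbb E\big[\Gamma\Delta^{-1}\Gamma'/n\,\big|\,W\big],\qquad r_k=\Big(W+\lambda_k\frac pnI-\lambda_kQ\Big)F_k,\qquad \sigma_k=r_k-W\eta_k .$$
The next lemma shows that $\sigma_k$ acts as a score for $F_k$.

**Lemma 2.** *In the reduced model, $\mathbb E[\sigma_k\mid G,Y]=0$. For every polynomial $P$,*
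$$\mathbb E[F_l'P(G)\sigma_k]=\mathbb E[F_l'P(G)r_k]=\delta_{kl}\,\mathbb E\,\mathrm{tr}[WP(G)].\tag{A2}$$

*Proof.* Up to a constant, the log density of $(F,\Gamma,Y)$ is
$$-\tfrac12\|F\|_2^2-\tfrac12\mathrm{tr}(\Gamma\Delta^{-1}\Gamma')-\tfrac12\mathrm{tr}\big[(Y-FB')\Omega^{-1}(Y-FB')'\big].$$
Fix $h\in\mathbb R^n$. Let $\partial$ denote differentiation along the vector field
$$\partial F_k=Wh,\qquad \partial\Gamma=-\frac{\lambda_k}{n}F_kh'\Gamma,$$
with $Y$ and the other columns of $F$ held fixed. Then $\partial W=-(\lambda_k/n)(F_kh'W+WhF_k')$, so $\partial G=0$.

The divergence of the field is $-\lambda_k(p/n)h'F_k$. The derivative of the log density along it is
$$-h'WF_k+h'W\eta_k+\lambda_kh'\Gamma\Delta^{-1}\Gamma'F_k/n .$$
Let $\phi$ be a smooth function of $(F,W,Y)$ that, with its gradient, has polynomial growth. Integrate by parts and then condition on $(W,F,E)$. This replaces $\Gamma\Delta^{-1}\Gamma'/n$ by $Q$ and gives
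$$\mathbb E[\partial\phi]=\mathbb E[\phi\,h'\sigma_k].$$

If $\phi$ is a smooth compactly supported function of $(G,Y)$, the left side vanishes. This proves the first claim. For (A2), take $\phi=F_l'P(G)h$ and sum over the coordinate vectors $h$. The term in $\eta_k$ has mean zero by independence. ∎

The matrix $Q$ commutes with $W$, but its eigenvalues could in principle oscillate from one eigenvector to the next. Convexity rules this out.

**Lemma 3.** *In the reduced model, every subsequence has a further subsequence with the following property. For each $\epsilon>0$ there is a nonrandom polynomial $P_\epsilon$ such that*
$$\limsup\ n^{-1}\mathbb E\|Q-P_\epsilon(W)\|_2^2\le\epsilon .$$

*Proof.* *Step 1: monotonicity.* Let $O$ be an independent Haar orthogonal $p\times p$ matrix. Put $\tilde\Gamma=\Gamma O'$ and $C=\tilde\Gamma'\tilde\Gamma$. By Bayes' rule,
$$\mathbb E[O\Delta^{-1}O'\mid\tilde\Gamma]=-2\nabla\ell(C),\qquad \ell(C)=\log\int\exp\big(-\tfrac12\mathrm{tr}(O\Delta^{-1}O'C)\big)\,dO .$$
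On symmetric matrices, $\ell$ is convex and invariant under orthogonal conjugation. Hence $-2\nabla\ell(C)$ commutes with every orthogonal matrix that commutes with $C$. It therefore acts as a scalar on each eigenspace of $C$. Let $\chi_i$ be the scalar attached to the eigenvalue $c_i$. These scalars lie in $[1/M,M]$ and depend only on the spectrum of $C$.

Let $C^*$ be obtained from $C$ by exchanging the eigenvectors for $c_i$ and $c_j$. Convexity gives
$$0\le\langle\nabla\ell(C)-\nabla\ell(C^*),\,C-C^*\rangle=-(\chi_i-\chi_j)(c_i-c_j).$$
So $\chi_i=\chi(c_i/n)$ for a nonincreasing function $\chi:[0,\infty)\to[0,M]$ determined by $W$. Since $\Gamma\Delta^{-1}\Gamma'=\tilde\Gamma O\Delta^{-1}O'\tilde\Gamma'$,
$$\mathbb E[\Gamma\Delta^{-1}\Gamma'/n\mid\tilde\Gamma]=\tilde\Gamma\chi(C/n)\tilde\Gamma'/n=W\chi(W).$$
The right side is a function of $W$, so it equals $Q$.

*Step 2: approximation with bounded degree.* Fix $\delta>0$. The measure $s^2d\mu$ has no atoms. Partition $[0,C_0]$ into finitely many intervals, each of mass less than $\delta$ under it. Let $\bar\chi$ interpolate $\chi$ linearly between the endpoints. The oscillations of $\chi$ over the intervals sum to at most $M$. So, with probability tending to one,
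$$n^{-1}\|Q-W\bar\chi(W)\|_2^2\le M^2\delta .$$
The function $s\bar\chi(s)$ has a nonrandom Lipschitz bound. Its Bernstein polynomial of some nonrandom degree $d$ is therefore uniformly within $\sqrt\delta$ of it. Thus the squared distance from $Q$ to $\mathrm{span}(I,W,\dots,W^d)$ is at most $(M+1)^2\delta n$ with probability tending to one.

*Step 3: nonrandom coefficients.* The projection of $Q$ on this span solves normal equations with matrix $(n^{-1}\mathrm{tr}\,W^{i+j})_{i,j}$. This matrix converges to a positive definite limit because $\mu$ has infinite support. The right-hand sides are
$$n^{-1}\mathrm{tr}(W^iQ)=\mathbb E\big[n^{-2}\mathrm{tr}(W^i\Gamma\Delta^{-1}\Gamma')\,\big|\,W\big].$$
The variable inside the expectation has bounded mean. Its gradient with respect to the standard Gaussian matrix $\Gamma\Delta^{-1/2}$ has expected squared norm $O(n^{-2})$. By the Gaussian Poincaré inequality its variance tends to zero.

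Choose a subsequence along which these means converge for every $i$. The projection coefficients then converge in probability to constants, which define $P_\epsilon$. Because $\|Q\|\le M\|W\|$, the bound of Step 2 passes to expectations. Take $\delta=\epsilon/(M+1)^2$. ∎

We can now bound the error in recovering the factors when all of $Y$ is known.

**Lemma 4.** *In the reduced model, let $\tilde F=F-\mathbb E[F\mid G,Y]$ and $A_n=n^{-1}\mathbb E[\tilde F'\tilde F]$. Then $\liminf c'A_nc\ge c'Ac$ for every $c\in\mathbb R^K$.*

*Proof.* It suffices to work along a subsequence given by Lemma 3. For a random $n$-vector $u$, write $|u|_n=(\mathbb E|u|^2/n)^{1/2}$. Define $\alpha_k(s)=sD_k(s)$ on $\mathcal O$ and $\alpha_k=0$ elsewhere. By Lemma 1, $\alpha_k$ is bounded and
$$\alpha_k\,d\nu_k=s\,d\mu .\tag{A3}$$

*Step 1: identifying $r_k$.* For a polynomial $P$, Lemma 1 shows that
$$WP(G)F_k=GP(G)F_k-\sum_l\lambda_lF_l\,\frac{F_l'P(G)F_k}{n}$$
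differs from $[GP(G)-\lambda_k\int P\,d\nu_k]F_k$ by $o_p(\sqrt n)$. By induction and the moment bounds, each $W^jF_k$ equals a nonrandom polynomial in $G$ applied to $F_k$, up to an error that vanishes in $|\cdot|_n$.

Since $F_k$ is independent of $W$, we have $|(Q-P(W))F_k|_n^2=n^{-1}\mathbb E\|Q-P(W)\|_2^2$. So for each $\epsilon>0$, Lemma 3 gives a nonrandom polynomial $\alpha_k^\epsilon$ with
$$\limsup|r_k-\alpha_k^\epsilon(G)F_k|_n\le\epsilon .\tag{A4}$$
Take the inner product of this difference with $P(G)F_k$. We have $n^{-1}\mathbb E\,\mathrm{tr}[WP(G)]\to\int sP\,d\mu$, so (A2) and (A3) yield
$$\Big|\int P\,(\alpha_k-\alpha_k^\epsilon)\,d\nu_k\Big|\le\epsilon\Big(\int P^2d\nu_k\Big)^{1/2}.$$
Polynomials are dense in $L^2(\nu_k)$. Hence $\|\alpha_k-\alpha_k^\epsilon\|_{L^2(\nu_k)}\le\epsilon$.

*Step 2: the variance of a filtered score.* Let $P=(P_1,\dots,P_K)'$ be a vector of polynomials, and put $u=\sum_kP_k(G)\sigma_k$. Its $r$ part and its $\eta$ part are uncorrelated. The squared norm of the $\eta$ part tends to $\int s^2P'SP\,d\mu$.

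In the $r$ part, replace $r_k$ by $\alpha_k^\epsilon(G)F_k$. By (A4), this changes the norm by at most $C_P\epsilon+o(1)$, where $C_P$ depends only on $P$ and $C_0$. The event $\|G\|>C_0$ is negligible by the moment bounds. Apply Lemma 1 and let $\epsilon\downarrow0$. The squared norm of the $r$ part tends to $\sum_k\int P_k^2\alpha_k^2\,d\nu_k$. By (A3),
$$|u|_n^2\to\int_{\mathcal O}s^2P'(D+S)P\,d\mu .$$

*Step 3: the bound.* Lemma 2 gives $n^{-1}\mathbb E[(\tilde Fc)'u]\to\int s\,c'P\,d\mu$. From $|\tilde Fc-u|_n^2\ge0$,
$$\liminf c'A_nc\ \ge\ \int_{\mathcal O}\big[2s\,c'P-s^2P'(D+S)P\big]d\mu .$$
The right side is continuous in $P\in L^2(\mu)$ because $s^2(D+S)$ is bounded on $\mathcal O$. We may therefore take $P=(D+S)^{-1}c/s$ on a compact subset of $\mathcal O$ and $P=0$ elsewhere. Letting that subset increase to $\mathcal O$ gives $c'Ac$. ∎

### A.3 The Lower Bound

*Proof of Theorem 1.* The supremum over $U$ is at least the average under Haar measure. Two $n\times N$ matrices with the same Gram matrix differ by an orthogonal factor on the right. So under this average, the law of $X$ given all latent variables depends only on $G$. The best forecast is then a function of $G$ and the observed entries of $Y$.

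Reveal, at all $n$ dates, the components $g_{jt}$ with $j>p$ and the components $f_{kt}$ with $\lambda_k\to\infty$. This cannot raise the Bayes risk. Subtract their contributions from $G$ and $Y$. What remains is independent of them and is the reduced model, with the same $J$. It suffices to treat that model.

Put $\psi=\Omega^{-1}\mathbb E[e_n\mid G,Y]$. Since $w_n$ is a row of $Y$,
$$e_n-\mathbb E[e_n\mid G,Y]=-B\big(f_n-\mathbb E[f_n\mid G,Y]\big).$$
Dates are exchangeable, so this vector has covariance $BA_nB'$. Hence
$$\mathbb E\psi\psi'=\Omega^{-1}-\Omega^{-1}BA_nB'\Omega^{-1}.$$
Applying the Woodbury identity to $\Psi(s)$ and integrating gives
$$J=\Omega^{-1}-\Omega^{-1}BAB'\Omega^{-1}.\tag{A5}$$
By Lemma 4, $\limsup\mathbb E(\xi'\psi)^2\le\xi'J\xi$ for every $\xi\in\mathbb R^{1+L}$. If no column of $B$ remains, this is immediate.

Let $\xi$ vanish outside $\mathcal U$. The Gaussian variable $\xi'\Omega^{-1}e_n$ has covariance $\xi_i$ with coordinate $i$ of $e_n$. It is therefore independent of everything the forecaster observes, and its covariance with $y_{n+1}$ is $\xi_1$. For a square-integrable forecast, the error $y_{n+1}-\hat y$ is a function of $(G,Y)$, so
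$$\mathbb E[(y_{n+1}-\hat y)\,\xi'\psi]=\mathbb E[(y_{n+1}-\hat y)\,\xi'\Omega^{-1}e_n]=\xi_1 .$$
Consequently $\mathbb E(y_{n+1}-\hat y)^2\ge2\xi_1-\mathbb E(\xi'\psi)^2$. Take $\xi_{\mathcal U}$ to be the first column of $(J_{\mathcal U\mathcal U})^{-1}$. Then $\xi_1=\xi'J\xi=\mathcal R^*$, which proves the theorem. ∎

### A.4 Attainability

*Proof of Theorem 2.* The filter depends on the data only through $G$ and $Y$, whose joint law does not involve $U$.

*Step 1: second moments.* Let $\varphi_j(s)=(1+s+\kappa)^{-j}$ and $\bar\varphi_j=\int\varphi_j\,d\mu$. Define $\tilde a_t$ as in Table 1, but summing over all $r\le n$ with $r\ne t$. Then $\tilde a_n=a_n$ and $\sum_t|\tilde a_t-a_t|^2\le q|w_n|^2$. The pairs $(y_{t+1},\tilde a_t)$ are exchangeable.

The law of $(G,Y)$ is unchanged by $(G,Y)\mapsto(OGO',OY)$ for any orthogonal $n\times n$ matrix $O$. So a diagonal entry of $(I+G)^{-j}$ is distributed as the quadratic form of that matrix at an independent uniform unit vector. It is bounded and converges in probability to $\bar\varphi_j$. The matrix with rows $\tilde a_{jt}'$ therefore equals $[(I+G)^{-j}-\bar\varphi_jI]Y$, up to an error with expected squared Frobenius norm $o(n)$.

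Write $\theta=(\theta_0,\theta_1,\dots,\theta_q)$, viewing $\theta_0$ as a vector in $\mathbb R^{1+L}$ that vanishes on $\mathcal U$. With $\iota_1$ the first coordinate vector, put
$$\phi_\theta(s)=\iota_1-\theta_0-\sum_{j=1}^q\theta_j\big(\varphi_j(s)-\bar\varphi_j\big),\qquad \mathcal R(\theta)=\int\phi_\theta'\,d\mathcal M\,\phi_\theta .$$
By Lemma 1, $n^{-1}\sum_{t\le n}(y_{t+1}-\theta'\tilde a_t)^2\to\mathcal R(\theta)$ in probability. This average is bounded by a constant times $\|Y\|_2^2/n$, so it also converges in mean. Exchangeability gives $\mathbb E(y_{n+1}-\theta'a_n)^2\to\mathcal R(\theta)$.

*Step 2: the estimated coefficient.* By Step 1, the coefficients of the quadratic criterion in pass 3 converge to those of $\mathcal R(\theta)+\theta'\theta/q$. So $\hat\theta$ converges in probability to the unique minimizer $\theta^{(q)}$. Comparing the criterion with its value at zero gives $|\hat\theta|^2\le qT^{-1}\sum_{t\le T} y_{t+1}^2$. The convergence therefore holds in $L^4$.

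Each column of $(I+G)^{-j}Y$ is spherically distributed and is no longer than the matching column of $Y$. Hence $\mathbb E|a_n|^4$ is bounded. By the Cauchy–Schwarz inequality, the mean squared error of the filter tends to $\mathcal R_q=\mathcal R(\theta^{(q)})$.

*Step 3: large $q$.* Take $\xi$ as at the end of the proof of Theorem 1. Let $\phi^*=\Psi^{-1}\xi$ on $\mathcal O$, and also at zero if $\mu$ has an atom there. Let $\phi^*=0$ elsewhere. This function is bounded, and by Lemma 1,
$$\int\phi^{*\prime}\,d\mathcal M\,\phi^*=\xi'J\xi=\mathcal R^*,\qquad\Big(\int\phi^*d\mu\Big)_{\mathcal U}=(J\xi)_{\mathcal U}=(\iota_1)_{\mathcal U}.$$

Polynomials in $\varphi_1$ are dense in $C[0,\infty]$, and hence in $L^2(\mu+\sum_k\nu_k)$. Approximate $\phi^*$ by a vector of such polynomials, and add a small constant to restore the second equality. Every resulting function is $\phi_\theta$ for some finite $\theta$.

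So for each $\epsilon>0$ some fixed $\theta$ has $\mathcal R(\theta)\le\mathcal R^*+\epsilon$. Padding it with zeros gives $\mathcal R_q\le\mathcal R^*+\epsilon+\theta'\theta/q$ for all large $q$. Theorem 1 gives $\mathcal R_q\ge\mathcal R^*$. ∎

### A.5 Proxies and the Three-Pass Filter

*Proof of Theorem 3.* (i) We have $0\prec A\preceq\mathrm{diag}(\nu_k(\mathcal O))\preceq I$. Fix $c\ne0$. Consider vector functions $h$ that vanish off $\mathcal O$ and satisfy $\int h\,d\mu=c$. Completing the square shows that $\int_{\mathcal O} h'(D+S)h\,d\mu$ has minimum $c'A^{-1}c$, attained at $h=(D+S)^{-1}A^{-1}c$. Therefore
$$c'(A^{-1}-S)c=\min_h\Big[\int_{\mathcal O}h'Dh\,d\mu+\int(h-c)'S(h-c)\,d\mu\Big].$$
This is positive and nondecreasing in $S$. The Woodbury identity applied to (A5) gives $J^{-1}=\Omega+BV(S)B'$, whose first entry is the stated formula.

(ii) For $\gamma>1$, the function $m$ is continuous on the closed upper half-plane and equals $1/\zeta+O(|\zeta|^{-2})$ at infinity. By Cauchy's theorem, $m^2$, $m^3$ and $\zeta m^2-(\zeta+i)^{-1}$ integrate to zero along the real line. Taking imaginary parts gives
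$$\int\mathrm{Re}\,m\,d\mu=0,\qquad \int(2\,\mathrm{Re}\,m)^2d\mu=\int|m|^2d\mu=\mathcal I,\qquad \int2s\,\mathrm{Re}\,m\,d\mu=1 .\tag{A6}$$
Thus $\bar D:=\int D\,d\mu=\mathrm{diag}(1+\lambda_k^2\mathcal I)$.

Put $A_0=(\bar D+S)^{-1}$. Expand $(D+S)^{-1}$ around $A_0$ with the resolvent identity. The first-order term integrates to zero because $\mu(\mathcal O)=1$, which leaves
$$A=A_0+A_0\Theta A_0,\qquad\Theta=\int(D-\bar D)(D+S)^{-1}(D-\bar D)\,d\mu\succeq0 .$$
It follows that $A_0^{-1}-\Theta\preceq A^{-1}\preceq A_0^{-1}$, that is,
$$\bar D-\Theta\preceq V(S)^{-1}\preceq\bar D .$$
The right inequality is the stated bound. Since $D$ is bounded, $\Theta\to0$ as the smallest eigenvalue of $S$ diverges, which gives the limit.

(iii) Here $\mu(\mathcal O)=\gamma$. So $A\preceq\gamma S^{-1}$, and $A^{-1}-S\succeq(1/\gamma-1)S$. ∎

*Proof of Theorem 4.* Scale $z$ to unit variance, and let $\beta=U'T^{-1}\sum_{t\le T}x_tz_t$. Given the estimation sample, the best multiple of $\beta'U'x_n$ captures the share
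$$\frac{\lambda\beta_1^2}{\lambda\beta_1^2+\sum_jd_j\beta_{1+j}^2}.$$
We have $\beta_1\to c\sqrt\lambda$ in probability. Given the proxy, the $\beta_{1+j}$ are independent centered Gaussians with variances $d_j\sum_tz_t^2/T^2$. Hence $\sum_{j\le p}d_j\beta_{1+j}^2\to v$. Terms with $j>p$ only lower the share. Bounded convergence proves the first two claims.

Let $\gamma>1$ and let $\bar s$ be the mean of $\mu$. By (A6) and the Cauchy–Schwarz inequality,
$$1=\Big(\int(s-\bar s)\,2\,\mathrm{Re}\,m\,d\mu\Big)^2\le v\,\mathcal I .$$
Equality would force $2\,\mathrm{Re}\,m=(s-\bar s)/v$ on $\mathcal O$. The function $m^2-(\zeta-\bar s)m/v+1/v$ would then be real on the whole real line. By reflection it would be entire, and it vanishes at infinity, so it would be zero. That equation makes $\mu$ a semicircle law, which is symmetric about $\bar s$. But expanding (1) at infinity shows that the third central moment of $\mu$ is $\gamma\int t^3dH>0$. Hence $v\,\mathcal I>1$. ∎
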